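\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Linearizing the quadratic shortest path problem on tournaments\\
and digraphs of bounded independence number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the quadratic shortest path problem (QSPP) is linearizable if there are nonnegative
arc costs that reproduce the quadratic cost of every $s$-$t$ path.
Linearizability can be tested in polynomial time on acyclic digraphs, and is coNP-complete in general.
Hu and Sotirov studied it on complete digraphs and on tournaments, and settled the case of four vertices.

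We prove that linearizability can be tested, and a linearization found, in polynomial time on all
tournaments, and on all digraphs whose independence number is at most a fixed constant.
The result holds for interaction costs of any fixed order. It extends to a wider class that also contains
the semicomplete multipartite digraphs and the acyclic digraphs.
The algorithm computes, from the digraph and its terminals alone, polynomially many paths whose costs
determine the costs of all $s$-$t$ paths. Its exponent depends on the fixed parameters and is very large.

Finally, we show that a dense core is not enough. The problem is coNP-hard on digraphs in which
the removal of a transitive tournament leaves components with at most twelve vertices.
\end{abstract}

\section{Introduction}

In the quadratic shortest path problem (QSPP) one pays for each arc of an $s$-$t$ path, and also for each
pair of its arcs. The problem cannot be approximated unless P=NP, see Rostami et al.~\cite{Rostami}.
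An instance is linearizable if all path costs are reproduced by nonnegative costs on single arcs.
Once such costs are known, the instance is solved by Dijkstra's algorithm.
The linearization problem asks to find them, or to decide that there are none.
It is also the basis of a family of lower bounds for general instances, see \cite{HS21}.

Hu and Sotirov \cite{HS18} introduced the linearization problem for the QSPP, and studied it on two kinds of digraphs.
The first kind is acyclic. They gave a polynomial algorithm for directed grid graphs, and later for all acyclic
digraphs \cite{HS21}. \c{C}ela et al.~\cite{Cela25} obtained a linear time algorithm for acyclic digraphs, which also
handles interactions of higher order. The second kind is dense. For complete digraphs, \cite{HS18} gives
necessary conditions that are sufficient for four vertices but not for five. For tournaments, it shows that all
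instances with four vertices are linearizable, and notes that this fails for five.
The algorithms of \cite{HS18,HS21,Cela25} do not apply to these digraphs. They use that every $s$-$v$ path
followed by every $v$-$t$ path is again a path. On general digraphs the linearization problem is coNP-complete,
see \c{C}ela et al.~\cite{Cela21}.

In the presence of cycles it is already hard to tell whether two given arcs lie on a common $s$-$t$ path.
This is a disjoint paths problem, see Fortune, Hopcroft and Wyllie \cite{FHW}.
Chudnovsky, Scott and Seymour solved the problem of finding a fixed number of vertex-disjoint paths in semicomplete
and, more generally, path-dominant digraphs \cite{CSS15}, and in digraphs whose vertices can be partitioned into a
bounded number of semicomplete parts \cite{CSS19}.
Their proofs exploit that a shortest solution cannot be shortened.
For the linearization problem it is not enough to find one path through given arcs. One has to certify that a
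quadratic polynomial vanishes on all paths, and the shortest path on which it does not vanish can often be shortened.
\\

\noindent
\textbf{Main results and outline.}\\
In Section \ref{sec:form} we formulate the problem, and define a class $\D_\tau$ of digraphs for each integer $\tau\geq 2$.
It contains all digraphs with independence number less than $\tau$.
The class $\D_2$ contains the tournaments, complete digraphs, directed cycles and acyclic digraphs.

In Section \ref{sec:hard} we show that the linearization problem is coNP-hard on digraphs that consist of a
transitive tournament and components with at most twelve vertices attached to it.

In Section \ref{sec:critical} we introduce critical linkages. For costs of order $d$, the critical $s$-$t$ paths are
the only paths on which a linearization has to be checked. A critical linkage may have shortcuts, but it does not have $d+1$ disjoint ones.

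Section \ref{sec:structure} contains the main structural argument. Under the density condition that defines $\D_\tau$, a linkage
without $d+1$ disjoint shortcuts can be built one vertex at a time, in such a way that the part already built is always
distinguished from the rest by a bounded number of neighbourhoods.

In Section \ref{sec:alg} we prove our main result, Theorem \ref{thm:main}:
\emph{for fixed $\tau$ and $d$, the linearization problem for costs of order $d$ on digraphs in $\D_\tau$ is solvable in
polynomial time.} Hence the problem is polynomial on every class that is closed under deleting vertices and adding arcs,
other than the class of all digraphs. We also obtain a polynomially solvable case of the QSPP that need not be linearizable.

Three ideas in Section \ref{sec:structure} come from \cite{CSS15}: to advance along all paths simultaneously until
a cyclic obstruction appears, to remove such an obstruction by winding around it along backward arcs, and to
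recognize the visited vertices by their neighbourhoods. In our setting a single obstruction is no contradiction.
The backward arcs may be missing, and the costs may forbid the rerouting.
We therefore prove a packing and covering statement for the obstructions, see Lemma \ref{lem:packing} and
Proposition \ref{prop:noring}. In the algorithm we keep only a basis of the partial solutions.
This technique is known from identity testing \cite{RS} and from the rank-based approach of Bodlaender et al.~\cite{BCKN}.

\section{Problem formulation}\label{sec:form}

Let $G=(V,A)$ be a digraph with $n$ vertices and $m$ arcs. It has no loops or parallel arcs, but it may have
opposite arcs. We write $\delta^-(v)$ for the set of in-neighbours of $v$. Two vertices are \emph{adjacent}, or
\emph{neighbours}, if there is an arc between them in at least one direction. A set of pairwise nonadjacent vertices is
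\emph{independent}, and the largest size of such a set is the \emph{independence number}.
For $X,Y\subseteq V$ we write $X\Rightarrow Y$ if $(u,v)\in A$ for all $u\in X$ and $v\in Y$.

Paths are directed and have no repeated vertices. A single vertex counts as a path.
The subpath of $P$ from $u$ to $v$ is $P[u,v]$, and $x(P)\in\{0,1\}^A$ is the characteristic vector of the arcs of $P$.

A QSPP instance $(G,s,t,c,Q)$ has distinct vertices $s,t$, a vector $c\in\Q^A_+$, and a symmetric matrix
$Q=(q_{e,f})\in\Q_+^{A\times A}$ with zero diagonal. An $s$-$t$ path $P$ with $x=x(P)$ has cost
\[
C(P)=x^{\mathrm T}Qx+c^{\mathrm T}x .
\]
The instance is \emph{adjacent} if $q_{e,f}\neq0$ only when $e$ and $f$ form a path with two arcs.
More generally, as in \cite{Cela25}, an instance \emph{of order $d$} has as its cost $C$ any rational polynomial in $x$ of degree
at most $d$. A \emph{linearization vector} is a vector $c'\geq 0$ such that
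\begin{equation}\label{eq:lin}
c'^{\mathrm T}x(P)=C(P)
\end{equation}
for every $s$-$t$ path $P$. The instance is \emph{linearizable} if it has such a vector.
Our results on linearization remain valid if the condition $c'\geq0$ is dropped.

A path $(v_1,\ldots,v_h)$ is \emph{minimal} if $G$ has no arc $(v_i,v_j)$ with $j\geq i+2$.
Subpaths of minimal paths are minimal. We often use the following fact:
\begin{equation}\label{eq:back}
\parbox{0.82\textwidth}{if two nonconsecutive vertices of a minimal path are adjacent, then the arc between them
goes from the later vertex to the earlier one.}
\end{equation}

Let $\tau\geq2$. We call a digraph \emph{$\tau$-dominant} if, for every minimal path $W$ with $\tau$ vertices and every
independent set $J$ of $\tau$ vertices outside $W$, some vertex of $J$ has a neighbour in $W$.
The class $\D_\tau$ consists of the digraphs $G$ that have a set $D$ of at most $\tau$ vertices such that every
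strong component of $G-D$ is $\tau$-dominant. For fixed $\tau$, one can test membership and find $D$ in polynomial
time by enumeration.

\begin{example}\label{ex:classes}{\rm
A digraph with independence number less than $\tau$ is $\tau$-dominant, since there is no set $J$.
In particular, all semicomplete digraphs are $2$-dominant. These are the digraphs in which every two vertices are adjacent,
and they include the tournaments and the complete digraphs $K_n^*$.
The semicomplete multipartite digraphs, whose underlying graph is complete multipartite, are $2$-dominant as well.
The $\tau$-path-dominant digraphs of \cite{CSS15} are those in which every vertex outside $W$ has a neighbour in $W$,
so they are $\tau$-dominant. Since induced subdigraphs inherit the property, every $\tau$-dominant digraph is in $\D_\tau$.
Acyclic digraphs are in $\D_2$ with $D=\emptyset$, and directed cycles are in $\D_2$ with $|D|=1$.}
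\end{example}

\section{Complexity results for digraphs with a dense core}\label{sec:hard}

One might hope that it suffices for every two long disjoint paths to be joined by an arc.
The next theorem shows that this is not so. In its digraphs, every path with thirteen vertices meets a fixed tournament.
The proof uses a variant of the chain of switches from \cite{FHW}.

\begin{theorem}\label{thm:hard}
Consider the digraphs $G$ with a vertex set $T$ such that $T$ induces a transitive tournament and every weak component
of $G-T$ has at most twelve vertices. On these digraphs:
\begin{enumerate}
\item[a)] deciding linearizability is coNP-hard, even for adjacent instances with $c=0$ and one interacting pair of arcs;
\item[b)] the QSPP is NP-hard, even for adjacent instances with $c=0$ in which every $s$-$t$ path has cost $0$ or $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Satisfiability is NP-complete for formulas in conjunctive normal form in which every literal occurs once or twice,
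see \cite{Tovey}. Take such a formula, and number the occurrences of literals by $1,\ldots,M$.
Let $N-2$ be the total number of variables and clauses. The set $T$ consists of the vertices
\[
s=u_0,\ u_1,\ \ldots,\ u_M=z_0,\ z_1,\ \ldots,\ z_N=v_M,\ v_{M-1},\ \ldots,\ v_0=t,
\]
with an arc from each vertex in this list to every earlier one.

For each occurrence $i$ we add a \emph{switch}. It consists of a directed cycle
$(a_i^0,b_i^0,g_i^0,a_i^1,b_i^1,g_i^1)$ on six new vertices, and the arcs
\[
(u_{i-1},a_i^\sigma),\quad (a_i^\sigma,v_{i-1}),\quad (b_i^\sigma,u_i),\quad (v_i,g_i^\sigma)\qquad(\sigma=0,1).
\]
We call the arc $(b_i^\sigma,g_i^\sigma)$ \emph{channel $\sigma$} of the switch.

Next we add arcs so as to form \emph{routes} from $z_{j-1}$ to $z_j$.
For $j=1,2$ there are two routes $(z_{j-1},y_j,z_j)$ and $(z_{j-1},y'_j,z_j)$, where $y_j,y_j'$ are new vertices.
Each index $j\geq3$ belongs to a variable or to a clause.
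A variable has one route for each of its two literals. This route runs through channel $0$ of the one or two
occurrences of that literal. A clause has one route for each occurrence in it, through channel $1$ of that occurrence.
Each weak component of $G-T$ is a single vertex or consists of at most two switches.

We say that an $s$-$t$ path $P$ \emph{passes} switch $i$ if, for some $\sigma$, it contains the subpaths
$(u_{i-1},a_i^\sigma,b_i^\sigma,u_i)$ and $(v_i,g_i^\sigma,a_i^{1-\sigma},v_{i-1})$.
These cover all vertices of the switch except those of channel $1-\sigma$.
We say that $P$ \emph{turns} at switch $i$ if it contains a subpath
\[
(u_{i-1},a_i^\sigma,v_{i-1})\quad\text{or}\quad(u_{i-1},a_i^\sigma,b_i^\sigma,g_i^\sigma,a_i^{1-\sigma},v_{i-1}).
\]
Suppose that $P$ passes the switches $1,\ldots,i-1$, where $i\leq M$. We claim that it passes switch $i$ or turns there.
The out-neighbours of $u_{i-1}$ in $T$ come before it on $P$, and the in-neighbours of $v_{i-1}$ in $T$ come after it.
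So $u_{i-1}$ is followed by some $a_i^\sigma$, and $v_{i-1}$ is preceded by some $a_i^{\sigma'}$.
If $\sigma=\sigma'$, then $P$ turns. Otherwise $a_i^\sigma$ must be followed by $b_i^\sigma$, and $a_i^{1-\sigma}$ must be
preceded by $g_i^\sigma$. If $P$ uses the arc $(b_i^\sigma,g_i^\sigma)$, then it turns.
If not, then $b_i^\sigma$ is followed by $u_i$ and $g_i^\sigma$ is preceded by $v_i$. This proves the claim.

Call $P$ \emph{full} if it passes all switches. A full path can leave the remaining channel of a switch only along the
route of that channel, because all other out-neighbours are occupied. By induction on $j$, it visits $z_0,\ldots,z_N$ in this
order and uses one route for each $j$. Declare a literal false if its route is used.
The route used for a clause then belongs to a true literal, since only one channel of each switch is available.
Conversely, given a satisfying assignment, leave channel $0$ free at the occurrences of false literals and channel $1$ at
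the others. This yields a full path. Thus a full path exists if and only if the formula is satisfiable.

For a), let $q_{e,f}=q_{f,e}=1$ for $e=(y_1,z_1)$ and $f=(z_1,y_2)$, and let all other costs be zero.
If there is no full path, then every path has cost zero, and $c'=0$ is a linearization vector.
Otherwise there are four full paths $P_{y_1y_2},P_{y_1'y_2'},P_{y_1y_2'},P_{y_1'y_2}$ that differ only in the indicated vertices.
Their costs are $2,0,0,0$, while $x(P_{y_1y_2})+x(P_{y_1'y_2'})=x(P_{y_1y_2'})+x(P_{y_1'y_2})$. So \eqref{eq:lin} has no solution.

For b), put the entry $1$ on the pairs $\{(u_{i-1},a_i^\sigma),(a_i^\sigma,v_{i-1})\}$ and
$\{(a_i^\sigma,b_i^\sigma),(b_i^\sigma,g_i^\sigma)\}$ for all $i$ and $\sigma$.
A full path has cost $0$. Every other path turns at the first switch that it does not pass, and has cost $2$.
\end{proof}

\section{Critical linkages}\label{sec:critical}

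A \emph{linkage} $L$ is a subdigraph of $G$ that consists of vertex-disjoint paths. Its \emph{type} is the set of
pairs (first vertex, last vertex) of these paths. Thus the $s$-$t$ paths are the linkages of type $\{(s,t)\}$.
For $B\subseteq V$, let $L[B]$ be the linkage obtained from $L$ by deleting the vertices outside $B$.

Fix an integer $d\geq0$. The vector $\varphi(L)$ has one coordinate for each set $F$ of at most $d$ arcs, namely
\[
\varphi(L)_F=\prod_{e\in F}x(L)_e .
\]
Every polynomial of degree at most $d$ in $x(L)$ is a linear function of $\varphi(L)$.

Fix also a vector $\gamma\in\Q_+^V$. One may take $\gamma=0$ everywhere except in Corollary \ref{cor:values}.
Number the arcs $e_1,\ldots,e_m$, and give $e_i=(u,v)$ the weight $(\gamma_v,1,2^i)$.
The weight of a linkage is the sum of the weights of its arcs, and we compare weights lexicographically.
Distinct linkages of the same type have distinct weights.

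We call $L$ \emph{critical} if $\varphi(L)$ is not a linear combination of the vectors $\varphi(L')$, where $L'$ ranges
over the lighter linkages of the same type. The name is taken from the critical paths of \cite{HS18}, which play this
role for linear costs on a grid.

\begin{lemma}\label{lem:basis}
There are at most $(m+1)^d$ critical linkages of a given type. If a polynomial of degree at most $d$ is nonzero on
some linkage of this type, then the lightest such linkage is critical.
\end{lemma}

\begin{proof}
The vectors of the critical linkages are linearly independent, and have at most $(m+1)^d$ coordinates.
If a linear function vanishes at $\varphi(L')$ for all lighter $L'$ but not at $\varphi(L)$, then $L$ is critical.
\end{proof}

The next lemma is the usual finite difference identity. For $d=1$ it is the equation for two-path systems that is used in \cite{Cela25}.

\begin{lemma}\label{lem:cube}
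Let $L_J$, for $J\subseteq\{1,\ldots,d+1\}$, be linkages of the same type. Suppose that
$x(L_J)=x(L_\emptyset)+\sum_{j\in J}\xi_j$ for some vectors $\xi_1,\ldots,\xi_{d+1}$, and that $L_J$ is lighter than
$L_\emptyset$ for all $J\neq\emptyset$. Then $L_\emptyset$ is not critical.
\end{lemma}

\begin{proof}
Each coordinate of $\varphi(L_J)$ is a polynomial of degree at most $d$ in the $d+1$ indicator variables of $J$.
Every monomial misses one of these variables. Hence $\sum_J(-1)^{|J|}\varphi(L_J)=0$.
\end{proof}

This already gives a necessary and sufficient condition on complete digraphs.

\begin{proposition}\label{prop:complete}
A vector $c'\geq 0$ is a linearization vector of a QSPP instance on $K_n^*$ if and only if \eqref{eq:lin} holds for all
$s$-$t$ paths with at most five arcs.
\end{proposition}

\begin{proof}
Let $d=2$. In a path $(v_0,\ldots,v_h)$ with $h\geq6$, any subset of $\{v_1,v_3,v_5\}$ can be skipped.
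By Lemma \ref{lem:cube} such a path is not critical. Now apply Lemma \ref{lem:basis} to $C-c'^{\mathrm T}x$.
\end{proof}

In a tournament, even the shortest $s$-$t$ path may contain all vertices. So we need more general modifications.
A \emph{shortcut} of $L$ consists of vertex-disjoint subpaths $Z_1,\ldots,Z_p$ of the paths of $L$, together with a linkage of the same
type as $Z_1\cup\dots\cup Z_p$ whose vertex set is a proper subset of $V(Z_1)\cup\dots\cup V(Z_p)$.
The latter set is the \emph{support} of the shortcut.
We call $L$ \emph{tight} if it does not have $d+1$ shortcuts with pairwise disjoint supports.

\begin{lemma}\label{lem:tight}
Every critical linkage is tight.
\end{lemma}

\begin{proof}
Replacing $Z_1,\ldots,Z_p$ by the paths of the shortcut gives a linkage of the same type as $L$ on a proper subset of $V(L)$.
The first component of the weight does not increase, and the second one decreases.
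Shortcuts with disjoint supports can be applied in any combination, and their effects on $x(L)$ add up.
So Lemma \ref{lem:cube} applies.
\end{proof}

\section{Tight linkages in dominant digraphs}\label{sec:structure}

{\bf Assumptions.} In this section the digraph is $\tau$-dominant. A \emph{refinement} of a linkage is obtained by deleting
some of its arcs. In particular, we \emph{cut} a linkage at a vertex by deleting its arcs at that vertex.
This increases the number of paths by at most two. A refinement of a tight linkage is tight.

We use Ramsey's theorem for colourings of pairs, and the following two results.

\begin{theorem}[Kaiser \cite{Kaiser}]\label{thm:kaiser}
Consider a finite family of nonempty sets, each of which is a union of at most $p$ closed intervals of the real line.
If no $\nu+1$ members are pairwise disjoint, then some set of at most $(p^2-p+1)\nu$ points meets all members.
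\end{theorem}

\begin{theorem}[K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}]\label{thm:kst}
Let $\eta>0$ and $w\geq1$. If $h$ is large enough in terms of $\eta$ and $w$, then every bipartite graph with $h$
vertices on each side and at least $\eta h^2$ edges contains $K_{w,w}$.
\end{theorem}

We apply Theorem \ref{thm:kaiser} to unions of subpaths of a linkage. To this end, place its paths one after another on
the integers. The points can then be rounded down to vertices.

\subsection{Rings}

A \emph{ring} of \emph{width} $w$ and \emph{length} $p\geq1$ in a linkage $L$ is a sequence
$(X_1,Y_1),\ldots,(X_p,Y_p)$ of pairs of $w$-element vertex sets such that, for each $i$,
\begin{enumerate}
\item[(i)] $X_i$ and $Y_i$ lie on one path of $L$, and all of $X_i$ comes before all of $Y_i$;
\item[(ii)] $X_i\Rightarrow Y_{i+1}$.
\end{enumerate}
Indices are taken modulo $p$. The $i$th \emph{span} $Z_i$ is the subpath from the first vertex of $X_i$ to the last vertex of $Y_i$.
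Two rings are \emph{disjoint} if no span of one meets a span of the other.
Passing to subsets gives rings of every smaller width. A ring in a refinement of $L$ is also a ring in $L$.

\begin{lemma}\label{lem:distinct}
If two spans $Z_i,Z_j$ $(i\neq j)$ of a ring lie on the same path of $L$, then $L$ has a shorter ring of the same width.
\end{lemma}

\begin{proof}
By symmetry, assume that the last vertex of $X_i$ does not come after the last vertex of $X_j$. Then $X_i$ comes before $Y_j$.
Hence $(X_i,Y_j),(X_{i+1},Y_{i+1}),\ldots,(X_{j-1},Y_{j-1})$ is a ring, and its length is $j-i$ modulo $p$.
\end{proof}

From now on let
\[
\ell:=2\tau+1 .
\]
The next lemma is the key step. It turns many disjoint rings into disjoint shortcuts.

\begin{lemma}\label{lem:packing}
For every $k$ there is a number $\nu=\nu(k,d,\tau)$ with the following property.
Let $L$ be a tight linkage that consists of at most $k$ paths, all minimal, and let $p\leq\ell$.
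If $L$ has no ring of width $\ell$ and length less than $p$, then it has at most $\nu$ pairwise disjoint rings of width $\ell$
and length $p$.
\end{lemma}

\begin{proof}
Suppose that there is a sufficiently large family of such rings. By Lemma \ref{lem:distinct}, the spans of each ring lie
on distinct paths. After discarding all but a $k^{-p}$ fraction of the family, there are distinct paths $P_1,\ldots,P_p$ of $L$ such that the $i$th span of
every ring lies on $P_i$. Number the rings in their order along $P_1$, and write $X_i^a,Y_i^a,Z_i^a$ for the sets and spans of ring $a$.
Let $z^a_{i,1},\ldots,z^a_{i,2\ell}$ be the vertices of $X_i^a\cup Y_i^a$ in their order along $P_i$.

Colour a pair $a<b$ by the answers to the following questions, for all $i\leq p$ and $j\leq 2\ell$.
Does $Z_i^a$ come before $Z_i^b$? Does $z^a_{i,j}$ have a neighbour in $Z_i^b$? Does $z^b_{i,j}$ have a neighbour in $Z_i^a$?
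By Ramsey's theorem we may keep $(d+1)\ell^3$ rings, renumbered consecutively, such that all pairs have the same colour.
On each $P_i$ the spans then appear in increasing or in decreasing order of $a$.
Put $\varepsilon_i=1$ or $\varepsilon_i=-1$, respectively. Note that $\varepsilon_1=1$. We claim that
\begin{equation}\label{eq:nb}
\text{every vertex of $X_i^a\cup Y_i^a$ has a neighbour in $Z_i^b$ whenever $a\neq b$.}
\end{equation}
Suppose that $z^a_{i,j}$ has no neighbour in $Z_i^b$ for one, and hence for all, pairs $a<b$.
Then $z^1_{i,j},\ldots,z^\tau_{i,j}$ form an independent set with no neighbour in $Z_i^{\tau+1}$.
This span is a minimal path with at least $2\ell\geq\tau$ vertices, which contradicts $\tau$-dominance.
If the failure occurs for $a>b$, use $z^2_{i,j},\ldots,z^{\tau+1}_{i,j}$ and $Z_i^1$ instead. This proves \eqref{eq:nb}.

Split the rings into $d+1$ groups of $\ell^3$ consecutive rings. For each group and each $i$, take the smallest subpath of $P_i$ that contains
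the $i$th spans of the group. These subpaths are disjoint for different groups.
We construct a shortcut inside the subpaths of each group, which contradicts the tightness of $L$.
So consider one group, and number its rings by $1,\ldots,\ell^3$.

\medskip
Case 1. All $\varepsilon_i$ are equal to $1$.
Let $u_i^a$ and $v_i^a$ be the first and the last vertex of $Z_i^a$. Then $(u_i^a,v_{i+1}^a)$ is an arc.
For each $i$, form the path
\[
u_i^1,\quad P_{i+1}[v_{i+1}^1,u_{i+1}^2],\quad P_{i+2}[v_{i+2}^2,u_{i+2}^3],\quad\ldots,\quad
P_{i+p-1}[v_{i+p-1}^{p-1},u_{i+p-1}^{p}],\quad v_i^p ,
\]
in which consecutive parts are joined by such arcs. The part $P_j[v_j^a,u_j^{a+1}]$ is used only for $i=j-a$, so the $p$ paths are disjoint.
They lie in the union of the subpaths $P_i[u_i^1,v_i^p]$, have the same ends as these subpaths, and avoid the inner vertices of $Z_1^1$.
This is a shortcut.

\medskip
Case 2. There are $p_+\geq1$ indices with $\varepsilon_i=1$ and $p_-\geq1$ indices with $\varepsilon_i=-1$.
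We take the arcs from $P_i$ to $P_{i+1}$ from a ring $h_i$ that depends on $i$. Choose integers $h_1,\ldots,h_p$ with
\[
h_{i-1}-h_i=\begin{cases} 2p\,p_- & \text{if } \varepsilon_i=1,\\ -2p\,p_+ & \text{if } \varepsilon_i=-1.\end{cases}
\]
This is possible because the differences sum to zero. Any two of the $h_i$ differ by at most $2p\,p_+p_-\leq p^3/2$, so we can
take them in $\{1,\ldots,\ell^3\}$. For both signs of $\varepsilon_i$, the span $Z_i^{h_i}$ comes before $Z_i^{h_{i-1}}$, and at least $2p-1$ spans of the group lie between them.
Let $T_{i,1},\ldots,T_{i,2p-2}$ be some of these, in their order along $P_i$.
Write $u_{i,1},\ldots,u_{i,\ell}$ for the vertices of $X_i^{h_i}$, and $v_{i,1},\ldots,v_{i,\ell}$ for those of $Y_i^{h_{i-1}}$,
again in their order along $P_i$. Since $X_i^{h_i}\Rightarrow Y_{i+1}^{h_i}$, every $(u_{i,j},v_{i+1,j})$ is an arc.

Let $1\leq j\leq p-1$. By \eqref{eq:nb}, the vertex $v_{i,j}$ has a neighbour in $T_{i,2j-1}$. The set $X_i^{h_{i-1}}$ lies between the two,
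so by \eqref{eq:back} the arc leaves $v_{i,j}$. Likewise, $u_{i,j+1}$ has a neighbour in $T_{i,2j}$. The set $Y_i^{h_i}$ lies between the two,
so the arc enters $u_{i,j+1}$. Joining these two arcs along $P_i$ gives a path $R_{i,j}$ from $v_{i,j}$ to $u_{i,j+1}$.
The paths $R_{i,j}$ are pairwise disjoint, and avoid all vertices $u_{i,1}$ and $v_{i,p}$. For each $i$, form the path
\[
u_{i,1},\quad R_{i+1,1},\quad R_{i+2,2},\quad\ldots,\quad R_{i+p-1,p-1},\quad v_{i,p}.
\]
Each $R_{i,j}$ is used once, so the $p$ paths are disjoint. They lie in the union of the subpaths $P_i[u_{i,1},v_{i,p}]$,
have the same ends as these subpaths, and avoid $Y_1^{h_1}$. This is a shortcut.
\end{proof}

Lemma \ref{lem:packing} lets us destroy the short rings by cutting. Cutting creates more paths, and so longer rings
become relevant. The following lemma ends this process, because its threshold $\ell$ does not depend on the number of paths.

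\begin{lemma}\label{lem:long}
For every $w$ there is a number $w^+\geq w$, depending only on $w$ and $\tau$, with the following property.
If a linkage whose paths are minimal has a ring of width $w^+$ and length $p>\ell$, then it has a ring of width $w$ and length less than $p$.
\end{lemma}

\begin{proof}
Let $w^+=w+\tau b$, where $b$ is large in terms of $w$ and $\tau$. By Lemma \ref{lem:distinct} we may assume that the spans lie on
distinct paths. Let $X_i'$ consist of the first $w$ vertices of $X_i$, and $Y_i'$ of the last $w$ vertices of $Y_i$.
Choose a subpath $M_i$ with $\tau b$ vertices that lies strictly between $X_i'$ and $Y_i'$.
Consider the $\tau+1$ paths $M_1,M_3,\ldots,M_{2\tau+1}$. As $p\geq2\tau+2$, no two of their indices are consecutive modulo $p$.

Divide $M_{2\tau+1}$ into $b$ subpaths with $\tau$ vertices each. Select one of these subpaths, and one vertex from each of
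$M_1,M_3,\ldots,M_{2\tau-1}$, uniformly and independently. By $\tau$-dominance, there is always an arc between two selected
vertices from different paths $M_i$. A given pair of such vertices is selected with probability at most $1/(\tau b^2)$.
So there are at least $\tau b^2$ arcs between different paths among the $\tau+1$.
Hence, for some distinct $i,j\in\{1,3,\ldots,2\tau+1\}$, at least $b^2/(\tau+1)$ arcs go from $M_i$ to $M_j$.

By Theorem \ref{thm:kst} there are $w$-element sets $X\subseteq V(M_i)$ and $Y\subseteq V(M_j)$ with $X\Rightarrow Y$. Then
\[
(X_j',Y),\ (X_{j+1}',Y_{j+1}'),\ \ldots,\ (X_{i-1}',Y_{i-1}'),\ (X,Y_i')
\]
is a ring of width $w$. It omits the index $i+1$, since $j\neq i+1$ modulo $p$.
\end{proof}

\begin{proposition}\label{prop:noring}
There are numbers $K$ and $w$, depending only on $k$, $d$ and $\tau$, such that every tight linkage with at most $k$ paths has a refinement
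that consists of at most $K$ paths, all minimal, and has no ring of width $w$.
\end{proposition}

\begin{proof}
Consider the subpaths with at least three vertices for which there is an arc from the first vertex to the last.
Each of them is the support of a shortcut, so no $d+1$ of them are disjoint. By Theorem \ref{thm:kaiser} with $p=1$, at most $d$ vertices meet all of them.
After cutting at these vertices we have at most $k+2d$ paths, and all of them are minimal.

Now let $p=1,\ldots,\ell$ in turn, and assume that the current refinement has no ring of width $\ell$ and length less than $p$.
By Lemma \ref{lem:packing} and Theorem \ref{thm:kaiser}, there is a set of vertices that meets a span of every ring of
width $\ell$ and length $p$. Its size is bounded in terms of $d$, $\tau$ and the current number of paths. Cut at these vertices.
Each of them becomes a path on its own, and so it lies in no span of a ring in the new refinement.
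Thus no ring of width $\ell$ and length $p$ remains.

After $\ell$ rounds there are at most $K$ paths, where $K\geq\ell$ depends only on $k$, $d$ and $\tau$.
Put $w_\ell=\ell$, and $w_p=w_{p-1}^+$ for $p>\ell$. By Lemma \ref{lem:long} and induction on $p\geq\ell$, there is no ring of width $w_p$ and length at most $p$.
Let $w=w_K$. By Lemma \ref{lem:distinct}, a shortest ring of width $w$ would have length at most $K$. Hence there is none.
\end{proof}

\subsection{Ordering the vertices of a linkage}

Let $R$ be a set of vertices. We call a vertex set $S$ \emph{$R$-definable} if any two vertices $u,v\notin R$ with
$\delta^-(u)\cap R=\delta^-(v)\cap R$ are both in $S$ or both outside $S$.
There are at most $2^{|R|+2^{|R|}}$ such sets. A \emph{prefix} of an ordering $v_1,\ldots,v_h$ is a set $\{v_1,\ldots,v_j\}$.

\begin{proposition}\label{prop:order}
There is a number $r=r(k,d,\tau)$ such that the vertices of every tight linkage $L$ with at most $k$ paths have an ordering
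in which every prefix $B$ satisfies:
\begin{enumerate}
\item[(i)] $L[B]$ has at most $r$ paths;
\item[(ii)] $B=S\cap V(L)$ for an $R$-definable set $S$ with $|R|\leq r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $K$ and $w$ from Proposition \ref{prop:noring}, and let $P_1,P_2,\ldots$ be the paths of the refinement.
Call $B\subseteq V(L)$ \emph{thin} if it meets each $P_i$ in an initial subpath, possibly empty, and there are no indices $i,j$ and sets
\begin{equation}\label{eq:thin}
X\subseteq V(P_i)\cap B,\qquad Y\subseteq V(P_j)\setminus B,\qquad |X|=|Y|=w+1,\qquad X\Rightarrow Y.
\end{equation}
The empty set is thin. We first show that every thin set $B\neq V(L)$ can be extended by one vertex to a thin set.

Suppose not. Call $i$ unfinished if $P_i$ has a vertex outside $B$, and let $v_i$ be the first such vertex.
Then \eqref{eq:thin} has a solution $X,Y$ for $B\cup\{v_i\}$. We have $v_i\in X$, because $B$ is thin.
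So $X$ lies on $P_i$, and $Y$ lies on $P_{g(i)}$ for some unfinished index $g(i)$.
Removing $v_i$ from $X$, and any vertex from $Y$, gives $w$-element sets in $V(P_i)\cap B$ and $V(P_{g(i)})\setminus B$
with all arcs from the first to the second. The map $g$ on the unfinished indices has a cycle.
The sets along this cycle form a ring of width $w$ in the refinement, which is a contradiction.

So there is an ordering in which every prefix $B$ is thin. Then $L[B]$ has at most $K$ paths. It remains to prove (ii).

For each $i$ we construct a set $I_i\subseteq V(P_i)\cap B$. If $V(P_i)\cap B$ has at most $(w+2)\tau$ vertices, take all of them.
Otherwise start with its last $(w+2)\tau$ vertices, and divide them into $w+2$ subpaths with $\tau$ vertices each, called \emph{windows}.
Then scan the other vertices of $V(P_i)\cap B$ backwards along $P_i$. Add a vertex to $I_i$ if it has at most $w$ in-neighbours in the current set $I_i$.
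In the end, every vertex of $(V(P_i)\cap B)\setminus I_i$ has at least $w+1$ in-neighbours in $I_i$.

By \eqref{eq:back}, a vertex has at most $w+1$ neighbours in $I_i$ at the moment it is added, namely its in-neighbours and possibly its successor on $P_i$.
Hence the added vertices can be coloured greedily with $w+2$ colours such that each colour class is independent.
Moreover, for each added vertex there is a window in which it has no neighbour.
By $\tau$-dominance, fewer than $\tau$ added vertices have a given colour and no neighbour in a given window. Therefore
\[
|I_i|\leq\mu:=(w+2)\tau+(w+2)^2\tau .
\]
Let $S_0$ be the set of all vertices of the digraph that have at least $w+1$ in-neighbours in some $I_i$. Put
\[
I=\bigcup_i I_i,\qquad E=S_0\cap(V(L)\setminus B),\qquad R=I\cup E,\qquad S=(S_0\cup I)\setminus E .
\]
Then $S$ is $R$-definable and $S\cap V(L)=B$. Since $B$ is thin, a $(w+1)$-element subset of $I_i$ has at most $w$ common
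out-neighbours in each set $V(P_j)\setminus B$. Thus $|R|\leq K\mu+K^2w\binom{\mu}{w+1}$, and we take this number as $r$.
\end{proof}

\section{The QSPP on digraphs in $\D_\tau$}\label{sec:alg}

In this section $k\geq1$, $d\geq0$ and $\tau\geq2$ are fixed, and $G\in\D_\tau$. Let $D$ be a set as in the definition of $\D_\tau$.
Let $V_1,V_2,\ldots$ be the vertex sets of the strong components of $G-D$, numbered such that no arc goes from $V_j$ to $V_i$ with $i<j$.
Put
\[
r=r(k+\tau,d,\tau),\qquad r'=r+k+2\tau .
\]
Let $\mathcal S$ be the family that consists of all subsets of $D$, and all sets
\begin{equation}\label{eq:family}
D\cup V_1\cup\dots\cup V_{i-1}\cup S,
\end{equation}
where $S\subseteq V_i$ is $R$-definable in $G[V_i]$ for some $R\subseteq V_i$ with $|R|\leq r$.
This family has $\mathcal O(n^{r+1})$ members, and can be listed in polynomial time.

\begin{lemma}\label{lem:global}
The vertices of every critical linkage $L$ with at most $k$ paths have an ordering such that, for every prefix $B$, the linkage
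$L[B]$ has at most $r'$ paths and $B=S\cap V(L)$ for some $S\in\mathcal S$.
\end{lemma}

\begin{proof}
The linkage $L[V\setminus D]$ has at most $k+\tau$ paths. Each of them visits the sets $V_i$ in increasing order, and meets each $V_i$ in at most one subpath.
So $L[V_i]$ and $L[V_1\cup\dots\cup V_{i-1}]$ have at most $k+\tau$ paths each.
A shortcut of $L[V_i]$ is a shortcut of $L$. Hence $L[V_i]$ is tight by Lemma \ref{lem:tight}.

List the vertices of $L[D]$ first. Then list those of $L[V_1],L[V_2],\ldots$, using for $L[V_i]$ the ordering that
Proposition \ref{prop:order} gives in $G[V_i]$. Each prefix is a subset of $D$, or the intersection of $V(L)$ with a set \eqref{eq:family}.
It induces at most $\tau+(k+\tau)+r=r'$ paths in $L$.
\end{proof}

To \emph{reduce} a set of linkages of the same type, we sort it by increasing weight, and discard every linkage whose vector $\varphi$ is a linear combination
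of the earlier vectors. At most $(m+1)^d$ linkages remain. An \emph{extension} of a linkage is a linkage obtained from it by adding
one new vertex and at most two arcs at that vertex.

\begin{algorithm}[ht]
\caption{\sc Critical-linkages}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} A digraph $G\in\D_\tau$, a vector $\gamma\in\Q^V_+$, and a type $\theta$ with $k$ pairs.
\State \textbf{Output:} The critical linkages of type $\theta$.
\State $\mathcal F_0\leftarrow\{\text{the empty linkage}\}$
\For{$j=1,\ldots,n$}
  \State $\mathcal E_j\leftarrow$ all extensions of members of $\mathcal F_{j-1}$ that have at most $r'$ paths
  \State $\mathcal F_j\leftarrow\emptyset$
  \For{each $S\in\mathcal S$ and each type $\theta'$ with at most $r'$ pairs}
    \State reduce $\{M\in\mathcal E_j : M \text{ has type }\theta',\ V(M)\subseteq S\}$ and add the result to $\mathcal F_j$
  \EndFor
\EndFor
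\State reduce the set of linkages of type $\theta$ in $\mathcal F_1\cup\dots\cup\mathcal F_n$ and \Return the result
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:critical}
For fixed $k$, $d$ and $\tau$, the algorithm {\sc Critical-linkages} computes in polynomial time all critical linkages
of a given type with $k$ pairs in a digraph $G\in\D_\tau$.
\end{theorem}

\begin{proof}
We have $|\mathcal F_j|\leq|\mathcal S|\,(n^2+1)^{r'}(m+1)^d$, and each linkage has $\mathcal O(n^3)$ extensions.
A reduction takes polynomial time by Gaussian elimination. So the running time is polynomial.

Let $L$ be a critical linkage of type $\theta$. Let $B_j$ be the prefix with $j$ vertices of the ordering in Lemma \ref{lem:global}, and put $L_j=L[B_j]$.
We show by induction that $L_j\in\mathcal F_j$. This is clear for $j=0$. If $L_{j-1}\in\mathcal F_{j-1}$, then $L_j\in\mathcal E_j$.
Choose $S\in\mathcal S$ with $S\cap V(L)=B_j$, and suppose that $L_j$ is discarded in the reduction for $S$ and the type of $L_j$. Then
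\[
\varphi(L_j)=\sum_a\lambda_a\,\varphi(M_a),
\]
where each $M_a$ is lighter than $L_j$, has the same type, and has all its vertices in $S$.

Replace each path of $L_j$ in $L$ by the path of $M_a$ with the same ends. Since $M_a$ avoids $V(L)\setminus B_j$,
the result is a linkage $M_a'$ of type $\theta$. Let $H$ be the set of arcs of $L$ that are not in $L_j$.
Each of them has an end outside $S$. So the arc set of $M_a'$ is the disjoint union of $H$ and the arc set of $M_a$,
and $M_a'$ is lighter than $L$. For every set $F$ of at most $d$ arcs we obtain
\[
\varphi(L)_F=\varphi(L_j)_{F\setminus H}=\sum_a\lambda_a\,\varphi(M_a)_{F\setminus H}=\sum_a\lambda_a\,\varphi(M_a')_F .
\]
This contradicts that $L$ is critical. Hence $L_j\in\mathcal F_j$.

It follows that all critical linkages of type $\theta$ enter the final reduction, and they survive it by definition.
By induction on the weight, the vector of any other linkage of type $\theta$ is a linear combination of the vectors of lighter critical linkages.
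So all other linkages are discarded.
\end{proof}

For $d=0$, the only critical linkage of a type is the lightest one. In this case Theorem \ref{thm:critical} is a statement about disjoint paths,
of the kind proved in \cite{CSS15,CSS19}. For the linearization problem we take $k=1$ and $d\geq1$.

\begin{theorem}\label{thm:main}
Let $\tau\geq2$ and $d\geq1$ be fixed. Given $G\in\D_\tau$ and vertices $s,t$, one can compute in polynomial time a set $\mathcal P$ of at most
$(m+1)^d$ $s$-$t$ paths with the following property. For every instance of order $d$ on $(G,s,t)$ and every vector $c'$, equation
\eqref{eq:lin} holds for all $s$-$t$ paths if and only if it holds for all $P\in\mathcal P$.

Consequently, one can decide in polynomial time whether an instance of order $d$ on a digraph in $\D_\tau$ is linearizable.
If it is, one can find a linearization vector and an optimal path in polynomial time.
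\end{theorem}

\begin{proof}
Let $\mathcal P$ be the set of critical $s$-$t$ paths, computed by Theorem \ref{thm:critical} with $\gamma=0$.
The stated property is Lemma \ref{lem:basis} applied to $C-c'^{\mathrm T}x$. The linearization vectors are therefore the solutions of
\begin{equation}\label{eq:lp}
c'^{\mathrm T}x(P)=C(P)\quad(P\in\mathcal P),\qquad c'\geq0 .
\end{equation}
This is a linear program of polynomial size. Given a solution, Dijkstra's algorithm finds an optimal path.
\end{proof}

The equations in \eqref{eq:lp} are linear in $c'$ and in the coefficients of $C$ together.
So Gaussian elimination also yields a basis of the space of costs that have a linearization without sign constraints.
Such a basis is the ingredient needed for the linearization-based bounds of \cite{HS21}.

\begin{corollary}\label{cor:dense}
For every fixed order, the linearization problem is solvable in polynomial time on
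\begin{enumerate}
\item[a)] tournaments, semicomplete digraphs and semicomplete multipartite digraphs;
\item[b)] digraphs whose strong components have independence number at most a fixed constant;
\item[c)] every fixed class of digraphs that is closed under isomorphism, deleting vertices and adding arcs, and is not the class of all digraphs.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts a) and b) follow from Example \ref{ex:classes} and Theorem \ref{thm:main}.
If the class in c) omits a digraph with $h$ vertices, then none of its members has an independent set of size $h$. So b) applies.
\end{proof}

Our last result is the counterpart of Theorem \ref{thm:hard} b).

\begin{corollary}\label{cor:values}
Let $\tau$ and $\rho$ be fixed. Consider the QSPP instances with $G\in\D_\tau$ in which the linear cost of an arc $(u,v)$ depends only on $v$,
and $x^{\mathrm T}Qx$ takes at most $\rho$ distinct values on the $s$-$t$ paths. These instances are solvable in polynomial time.
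\end{corollary}

\begin{proof}
Write $c_{(u,v)}=\gamma_v$, and compute the critical $s$-$t$ paths for this $\gamma$ and $d=2\rho$. We show that one of them is optimal.
Let $\lambda$ be the value of $x^{\mathrm T}Qx$ on an optimal path. Consider the polynomial $\prod_{\lambda'}(x^{\mathrm T}Qx-\lambda')$, where
$\lambda'$ ranges over the other values. It has degree at most $d$, and is nonzero exactly on the paths with value $\lambda$.
By Lemma \ref{lem:basis}, the lightest of these paths is critical. It minimizes $c^{\mathrm T}x$ among them, so it is optimal.
\end{proof}

\section{Conclusion}

We have studied the linearization problem for the QSPP on dense digraphs. Theorem \ref{thm:main} solves it in polynomial time, for every fixed order, on each class $\D_\tau$.
These classes contain the acyclic digraphs, the tournaments and the digraphs of bounded independence number.
For quadratic costs on complete digraphs it suffices to check the paths with at most five arcs, see Proposition \ref{prop:complete}.
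Theorem \ref{thm:hard} shows that attaching components of bounded size to a tournament makes the problem coNP-hard.

The exponent of our algorithm comes from repeated use of Ramsey's theorem and Theorem \ref{thm:kst}, so the algorithm is not practical.
It would be useful to have an algorithm with a small exponent for quadratic costs on tournaments.
We also do not settle the linearization problem for digraphs whose vertex set splits into a tournament and an independent set.
This is the situation of Theorem \ref{thm:hard} with components of one vertex in place of twelve.

\end{document}
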